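\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\vx}{{\bf x}}
\newcommand{\vz}{{\bf z}}
\newcommand{\vX}{{\bf X}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cH}{{\cal H}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\pkonv}{\stackrel{p}{\rightarrow}}

\begin{document}

\title{Nonparametric Variable Selection Can Be Easier Than Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Suppose that a response is observed together with $d$ covariates whose joint law is unknown. We ask what a selection procedure can achieve if it must control the false discovery rate (FDR) at level $\alpha$ over a nonparametric model, and whether one valid p-value per covariate is enough to achieve it. First let $d$ be fixed, and require FDR control for all designs on the cube and all regression functions with $s$ bounded derivatives. Consider local alternatives with a smooth design and $k$ smooth effects of a common order, polynomially larger than $n^{-1/2}$. The boundary for exact recovery is then $n^{-2s/(d-1-\lfloor\alpha k\rfloor)}$, so the FDR level enters the exponent. For valid p-values the boundary is $n^{-2s/(d-1)}$. Away from the boundary rates we find all attainable limit laws of the selected set. Next let $d$ grow, and replace smoothness by moment bounds and a bound $r<1$ on the maximal correlation between groups of covariates. In a linear model with independent normal covariates and many equal small effects, no valid p-value has any power. Nevertheless, if $k\log d=o(n)$, exact recovery with FDR control is possible precisely when the signal-to-noise ratio is at least $r^2/\{\alpha(1-r^2)\}$.

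\vspace{.4cm}
\noindent\textbf{Keywords:} Nonparametric regression; False discovery rate; Significance tests; Lower bounds; Maximal correlation.

\section{Introduction}\label{sec:intro}

Write $m(\vx)=E(Y|\vX=\vx)$ for the regression of a response $Y$ on $\vX=(X_1,\ldots,X_d)$. Model checking concerns the hypothesis $H_0^j$ that $m$ does not depend on $x_j$. Variable selection concerns the set $S$ of indices for which $H_0^j$ is false. The usual route from the first problem to the second is to compute a p-value for each $H_0^j$ and apply a rule that controls the false discovery rate (FDR). In sequence models this route is asymptotically optimal in several senses; see Abramovich, Benjamini, Donoho and Johnstone (2006), Arias-Castro and Chen (2017), and Abraham, Castillo and Roquain (2024). Bunea, Wegkamp and Auguste (2006) followed it in linear regression. Zambom and Akritas (2012) carried it over to heteroscedastic nonparametric regression. They studied an ANOVA-type test for twice differentiable $m$, $d\le4$ and alternatives of order $n^{-1/4}$, and used its p-values in a backward elimination scheme based on the rule of Benjamini and Yekutieli (2001).

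The limits of the first step are now well studied. Shah and Peters (2020) showed that, without restrictions on the model, a valid conditional independence test has no power. For rates under smoothness or complexity conditions see Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), Lundborg, Kim, Shah and Samworth (2024), and Gu, Yin, Cai and Fan (2026). For nonparametric selection, the sharp conditions of Comminges and Dalalyan (2012) and the FDR guarantee of Cand\`es, Fan, Janson and Lv (2018) take the law of $\vX$ as known. Armstrong (2022) and Ignatiadis, Wang and Ramdas (2024) observed that FDR control needs tests that are valid only on average over the hypotheses. To our knowledge, these works leave open what an FDR controlling procedure can achieve in nonparametric regression with an unknown design, and whether the route through p-values achieves it.

We answer both questions in two settings. In the first, $d$ is fixed and the FDR must be at most $\alpha$ for all designs and all $m$ in a ball of $C^s$. Power is evaluated at a smooth positive design density and $m=\rho_ng$, where $g$ is smooth and depends on $k$ coordinates, and $\rho_n$ is polynomially larger than $n^{-1/2}$. The boundary for recovering $S$ is
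\[
\rho_n\asymp n^{-2s/(d-1)}\ \mbox{ from valid p-values},\qquad
\rho_n\asymp n^{-2s/(d-1-\lfloor\alpha k\rfloor)}\ \mbox{ for the best procedure}.
\]
These differ by a power of $n$, within the permitted range of $\rho_n$, whenever $\alpha k\ge1$ and $d-1>4s$. Between them no covariate can be shown to be significant, yet $S$ can be reported exactly with FDR control. For $s=2$ and $\rho_n=n^{-1/4}$, the case of Zambom and Akritas, selection is possible for $d\le16+\lfloor\alpha k\rfloor$ and impossible for $d\ge18+\lfloor\alpha k\rfloor$. For valid p-values the corresponding limits are 16 and 18. We also treat a known bound on the sparsity, and effects of unequal orders.

In the second setting $d$ may grow and $m$ need not be smooth. Apart from moment bounds and a positive density, we assume only that disjoint groups of covariates have maximal correlation at most $r<1$. The obstruction of Shah and Peters persists: in the linear model with independent normal covariates, valid tests have no power against coefficients below a fixed constant, whatever the sample size. FDR control escapes this obstruction, and we find the exact signal-to-noise ratio at which it does so.

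Several of our tools are borrowed. Bounding the proportion of false discoveries by inverting tests of groups is due to Genovese and Wasserman (2006) and Goeman and Solari (2011); Xu et al.\ (2025) give a general closure principle for the FDR. Our test allows for the worst-case bias, as in Armstrong and Koles\'ar (2021), and assesses bias through second order $U$-statistics, as in Liu, Mukherjee and Robins (2020). Multiscale statistics with rate $n^{-2s/D}$ in dimension $D$ come from goodness-of-fit testing in weak norms (Do Ba, Nguyen, Nguyen and Rubinfeld, 2011; Tang and Yang, 2023). Our first lower bound perturbs the design and the regression function with common random signs, following Robins et al.\ (2009). The second encodes the response in one covariate, following Shah and Peters (2020). The idea that limited confounding can explain only a limited amount of association is familiar from sensitivity analysis (Fogarty and Small, 2016; Cinelli and Hazlett, 2020).

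Section \ref{sec:check} finds the detection boundary for a group of covariates. Section \ref{sec:select} describes the selection procedure and gives the results for fixed $d$. Section \ref{sec:many} treats growing $d$. All theorems are proved in the Appendix.

\section{Model Checking for Groups of Covariates}\label{sec:check}

\subsection{The hypothesis and the test statistic}\label{sec:test}

Fix $L>0$ and integers $s\ge1$ and $1\le d_0\le d$. Let $\|m\|_{C^s}$ be the largest supremum norm of a partial derivative of order $0,\ldots,s$. Let $\cP$ be the set of laws of $(\vX,Y)$ such that $\vX$ has support $[0,1]^d$,
\[
\|m\|_{C^s}\le L,\qquad \Var(Y|\vX)\le L^2,
\]
and $m$ depends on at most $d_0$ coordinates. The law of $\vX$ is otherwise arbitrary, and $d_0=d$ means that no sparsity is assumed. Let $N(P)$ be the set of coordinates on which $m$ does not depend.

For $N\subset\{1,\ldots,d\}$ we always write $A=N^c$ and $D=|A|$. We call $N$ \emph{admissible} if $D\le d_0$. The hypothesis of interest is
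\[
H_0^N:\ m \mbox{ is a function of } \vx_A .
\]
Let $\Pi_N$ denote Lebesgue integration over $\vx_N$, and set
\[
\Delta_N(m)=\|m-\Pi_Nm\|_1,\qquad b_n(D)=n^{-2s/D},\qquad b_n(0)=0 .
\]
Write $\Delta_j=\Delta_{\{j\}}$. The $\Pi_{\{j\}}$ are commuting projections of norm one, so
\begin{equation}\label{eq:delta}
\tfrac12\max_{j\in N}\Delta_j(m)\le\Delta_N(m)\le\sum_{j\in N}\Delta_j(m).
\end{equation}

Throughout, the data are $2n$ iid observations, $n\ge3$. One half is used for pilot estimators $\hat m$ of $m$ and $\hat f$ of the design density, with $\min\hat f>0$. The level of the test does not depend on their quality. They define the weight function
\begin{equation}\label{eq:w}
w=\frac{\min\hat f}{2\hat f}\,(z-\Pi_Nz),\qquad z=\mathrm{sign}(\hat m-\Pi_N\hat m),
\end{equation}
which satisfies $|w|\le1$. From the other half, $(\vX_i,Y_i)$, $i=1,\ldots,n$, we compute
\[
T_N=\frac1n\sum_{i=1}^nw(\vX_i)Y_i .
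\]

Under $H_0^N$ the mean of $T_N$ vanishes if $\hat f$ is the true density. In general it does not, and we bound it from the data. Put $J=\lfloor(2/D)\log_2n\rfloor$. For $l=0,\ldots,J$ partition $[0,1]^D$ into cubes $B$ of side $2^{-l}$, with lower corners $\vz_B$, and define the vector
\[
\Psi_l(\vz)=s^{-D/2}\Big(I(\vz\in B)\,\{2^l(\vz-\vz_B)\}^{\nu}\Big)_{B,\ |\nu|<s},
\]
where $\nu$ is a multi-index. Its Euclidean norm is at most one. When $D=0$ take $J=0$, a single cube, and $\Psi_0=1$. Let
\[
U_l=\frac1{n(n-1)}\sum_{i\ne i'}w(\vX_i)w(\vX_{i'})\,\langle\Psi_l(\vX_{iA}),\Psi_l(\vX_{i'A})\rangle,
\]
and let $V_l$ be the proportion of pairs $i\ne i'$ for which $\vX_{iA}$ and $\vX_{i'A}$ lie in the same cube of side $2^{-l}$. For a level $\eta\in(0,1)$ set
\[
t_l=\frac{8(J-l+1)^2}{\eta},\qquad
\hat\gamma_l=\sqrt{2V_l}+\frac{8t_l}{n},\qquad
\hat\theta_l=\Big(2|U_l|+\frac{8t_l\hat\gamma_l}{n}\Big)^{1/2}.
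\]
With $C_0=Ls^dd^s$, the test rejects $H_0^N$ when
\begin{equation}\label{eq:test}
T_N>\hat B_N+\frac{2L}{\sqrt{n\eta}},\qquad
\hat B_N=C_0\Big\{2^sb_n(D)+\sum_{l=0}^J2^{l(D/2-s)}\hat\theta_l\Big\}.
\end{equation}

\subsection{Level and local power}

\subsubsection{Behavior under the null hypothesis}

\begin{thm}\label{thm:level}
For every $n$, all pilot estimators and every $P\in\cP$ satisfying $H_0^N$, the test (\ref{eq:test}) rejects with probability at most $\eta$.
\end{thm}

\subsubsection{Behavior under local alternatives}

Power is evaluated along sequences $Q_n\in\cP$ of the form $Y=m_n(\vX)+\sigma(\vX)\epsilon$, in which only $m_n$ changes with $n$. We assume the following.
\begin{description}
\item[(C1)] $\vX$ has a positive $C^\infty$ density $f$ on $[0,1]^d$. The error $\epsilon$ is independent of $\vX$, with mean zero and variance one, and $0<\inf\sigma\le\sup\sigma<L$.
\item[(C2)] The $m_n$ lie in a fixed finite dimensional space of $C^\infty$ functions, and $\sup_n\|m_n\|_{C^s}<L$.
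\item[(C3)] The set $S$ of relevant coordinates is fixed, $1\le k=|S|\le d_0$, and for some $\kappa\in(0,1/2)$ we have $\Delta_j(m_n)\ge n^{-\kappa}$ for all $j\in S$ and large $n$.
\end{description}
These conditions cover smooth alternatives $m_0+n^{-1/4}g$ of the kind considered by Zambom and Akritas (2012), with or without interactions. Lemma \ref{lem:pilot} provides pilot estimators, depending only on $\kappa$, such that
\begin{equation}\label{eq:pilot}
\|\hat f-f\|_\infty+\|\hat m-m_n\|_1=o_p(n^{-\kappa}).
\end{equation}
They are used from now on. We say that $N$ is
\[
\mbox{\emph{exposed} if }\ \Delta_N(m_n)/b_n(D)\to\infty,\qquad
\mbox{\emph{hidden} if }\ \Delta_N(m_n)/b_n(D)\to0 .
\]
The full set, for which $D=0$, is exposed. A sequence of levels $\eta_n\to0$ is \emph{slow} if $1/\eta_n=O(\log n)$ and $\eta_n\Delta_N(m_n)/b_n(D)\to\infty$ for every exposed $N$. Slow sequences exist because there are finitely many sets. If each $\Delta_j(m_n)$, $j\in S$, has the order of a power of $n$, then $\eta_n\asymp1/\log n$ is slow.

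\begin{thm}\label{thm:group}
Assume (C1)--(C3), and let $N$ be admissible.
\begin{enumerate}
\item ({\bf Exposed Groups}) If $N$ is exposed and $\eta_n$ is slow, the test (\ref{eq:test}) rejects with $Q_n$-probability tending to one.
\item ({\bf Hidden Groups}) If $N$ is hidden, then for large $n$ there are random laws $P_\Lambda\in\cP$, all satisfying $H_0^N$, such that the total variation distance between $E_\Lambda P_\Lambda^{2n}$ and $Q_n^{2n}$ tends to zero. Under each $P_\Lambda$ the density of $\vX_A$ is the same as under $Q_n$, and that of $\vX$ is uniformly $(1+o(1))f$.
\end{enumerate}
\end{thm}

By the last sentence, it would not help to assume that the retained covariates have a smooth density, as Zambom and Akritas do. Note also that the boundary $b_n(D)$ improves as the group grows. A spurious effect of $\vX_N$ must be produced by a function of the remaining covariates, and a larger group leaves fewer of them.

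\section{From Group Tests to Variable Selection}\label{sec:select}

\subsection{The proposed procedure}\label{sec:proc}

A selection procedure returns a set $R\subset\{1,\ldots,d\}$, possibly at random. Write
\[
\FDP(R,N)=\frac{|R\cap N|}{\max(|R|,1)},\qquad \FDR(P)=E_P\,\FDP(R,N(P)).
\]
For a probability distribution $\mu$ on subsets, let $F(\mu,N)=\sum_R\mu(R)\FDP(R,N)$. Given $0<\eta<\alpha<1$, proceed as follows.
\begin{enumerate}
\item Compute $\hat S=\{j:\Delta_j(\hat m)>n^{-\kappa}/2\}$, and let $\hat\mu$ be the point mass at $\hat S$.
\item Apply the test (\ref{eq:test}) at level $\eta$ to every admissible $N$.
\item Let $\hat F$ be the largest value of $F(\hat\mu,N)$ among the admissible sets that are not rejected, or zero if there are none.
\item With probability $\min\{1,(\alpha-\eta)/\hat F\}$ report a draw from $\hat\mu$. Otherwise report the empty set.
\end{enumerate}
Here and below, a positive number divided by zero is $\infty$.

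\begin{thm}\label{thm:fdr}
The procedure has $\FDR(P)\le\alpha$ for every $n$ and every $P\in\cP$. The same holds if Step 1 is replaced by any other choice of $\hat\mu$, data dependent or not.
\end{thm}

\subsection{Asymptotic results}

Call a sequence of procedures \emph{honest} if $\limsup_n\sup_{P\in\cP}\FDR(P)\le\alpha$. Let $\cH$ be the family of admissible hidden sets, which always contains $S^c$, and let
\[
q=\max_{N\in\cH}|N\cap S| .
\]
Thus $q$ is the largest number of relevant covariates that can be hidden together.

\begin{thm}\label{thm:limit}
Assume (C1)--(C3).
\begin{enumerate}
\item ({\bf Necessity}) For an honest procedure, every subsequential limit $\mu$ of the law of $R$ under $Q_n$ satisfies
\begin{equation}\label{eq:polytope}
F(\mu,N)\le\alpha\quad\mbox{for all }N\in\cH .
\end{equation}
In particular, $\limsup_nQ_n(R=S)\le\min(1,\alpha k/q)$.
\item ({\bf Sufficiency}) Suppose that every admissible set is hidden or exposed. Then each $\mu$ satisfying (\ref{eq:polytope}) is the limit law of a procedure whose FDR is at most $\alpha$ over $\cP$ for every $n$. Moreover, the procedure of Section \ref{sec:proc} with slow $\eta_n$ has $Q_n(R=S)\to\min(1,\alpha k/q)$.
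\end{enumerate}
\end{thm}

We now compare this with selection from p-values. Statistics $\pi_1,\ldots,\pi_d$ in $[0,1]$ are \emph{asymptotically valid} if $P(\pi_j\le t)\le t+o(1)$, uniformly in $t$ and in those $P\in\cP$ that satisfy $H_0^j$. They are \emph{valid} if this holds without the $o(1)$. A \emph{p-value rule} maps $(\pi_1,\ldots,\pi_d)$ to a set, in such a way that the set is nonempty with probability at most $\alpha$ whenever all the $\pi_j$ are stochastically at least uniform. Every rule that controls the FDR under arbitrary dependence has this property, including that of Benjamini and Yekutieli (2001).

\begin{thm}\label{thm:rate}
Assume (C1)--(C3) with $m_n=\rho_ng$, and set
\[
D_\alpha=\min\{d_0,\ d-1-\lfloor\alpha k\rfloor\},\qquad D_*=\min\{d_0,\ d-1\}.
\]
\begin{enumerate}
\item ({\bf All Procedures}) If $\rho_n/b_n(D_\alpha)\to\infty$, the procedure of Section \ref{sec:proc} with slow $\eta_n$ has $Q_n(R=S)\to1$. If $\rho_n/b_n(D_\alpha)\to0$, every honest procedure has
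\[
\limsup_nQ_n(R=S)\le\frac{\alpha k}{\lfloor\alpha k\rfloor+1}<1 .
\]
\item ({\bf Procedures Based on p-values}) If $\rho_n/b_n(D_*)\to\infty$, there are valid p-values from which the Benjamini--Yekutieli rule recovers $S$ with probability tending to one. If $\rho_n/b_n(D_*)\to0$, all asymptotically valid p-values satisfy $Q_n(\pi_j\le t)\le t+o(1)$ for every $j$, uniformly in $t$. Every p-value rule applied to them then has $\limsup_nQ_n(R\ne\emptyset)\le\alpha$.
\end{enumerate}
\end{thm}

For example, take $s=2$, $\rho_n=n^{-1/4}$, $d=d_0=18$, $k=10$ and $\alpha=0.2$. Then $D_\alpha=15$ and $D_*=17$. Our procedure selects exactly the ten relevant covariates with probability tending to one, while no valid test of any one of them has limiting power above its level.

\medskip
\noindent{\bf Remarks.} 1) The assumed sparsity $d_0$ can improve the rate, but a small true sparsity $k$ cannot. If $d_0\le d-1-\lfloor\alpha k\rfloor$, the two boundaries agree and the route through p-values is rate optimal.

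2) Backward elimination recomputes p-values in submodels, and these need not be valid for the full model. If $k=d$ and $\rho_n/b_n(d-1)\to0$, its first pass with valid p-values discards a relevant covariate with probability at least $1-\alpha-o(1)$. If $k<d$, any power gained beyond Theorem \ref{thm:limit} is paid for in FDR. By (\ref{eq:nec}) below, a procedure with $Q_n(R=S)\to1$ has worst-case FDR at least $q/k-o(1)$. Take $d=d_0=25$ and $k=5$, the dimensions of a simulation in Zambom and Akritas (2012), with $s=2$ and $\rho_n=n^{-1/4}$. Then $S$ itself is hidden, so this worst-case FDR tends to one.

3) The boundary is also a minimax rate when $D_\alpha>4s+2k$ and $\epsilon$ is normal. The positive half of part 1 then holds for all $m_n$ with $\|m_n\|_{C^s}\le L$, $k$ relevant coordinates and $\min_{j\in S}\Delta_j(m_n)/b_n(D_\alpha)\to\infty$. Indeed, its proof uses the finite dimensional space in (C2) only through (\ref{eq:pilot}). Take $\kappa=2s/D_\alpha$, and let $\hat m$ be the least squares estimator over a uniform net of these functions. It has the standard rate $n^{-s/(2s+k)}=o(n^{-\kappa})$.

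4) Adding irrelevant covariates on purpose can improve the exponent further. Let $d_0=d$, $\alpha<1/2$, $p=\lfloor\alpha k/(1-\alpha)\rfloor$ and $d\ge k+p$, and ask only that $Q_n(R\supset S)\to1$. The boundary is then $b_n(d-1-p)$. Above it, add $p$ indices to $\hat S$. With probability tending to one, each set that is not rejected either avoids $S$ or has at most $p$ elements, so $\hat F\le p/(k+p)\le\alpha$. Below it, apply (\ref{eq:polytope}) to $S^c$ and to a subset of $S$ of size $p+1$. This gives $1-kE_\mu|R|^{-1}\le\alpha$ and $(p+1)E_\mu|R|^{-1}\le\alpha$, which are incompatible.

5) We do not determine the limiting power when $\Delta_N(m_n)$ is of exactly the order $b_n(D)$. The procedure requires $s$ and $L$, and its constants are chosen for the proofs and not for small samples.

\section{Variable Selection with Many Covariates}\label{sec:many}

\subsection{The model and the procedure}\label{sec:proc2}

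The quantity $b_n(D)$ no longer tends to zero when $D$ is of order $\log n$. For growing $d$ we therefore drop smoothness and restrict the dependence instead. For $r\in(0,1)$, let $\cP_r$ be the set of laws under which $\vX$ has an almost everywhere positive density on $\mathbb R^d$, $EY^4\le L$, $E(u^T\vX)^4\le L$ for all unit vectors $u$, and
\begin{equation}\label{eq:maxcor}
\Cov\{g(\vX_B),h(\vX_{B^c})\}\le r\,\big\{\Var\,g(\vX_B)\ \Var\,h(\vX_{B^c})\big\}^{1/2}
\end{equation}
for all $B\subset\{1,\ldots,d\}$ and all square integrable $g,h$. Positivity of the density makes $N(P)$ well defined. For jointly normal vectors the maximal correlation equals the first canonical correlation (Kolmogorov and Rozanov, 1960). Thus (\ref{eq:maxcor}) is a nonparametric form of a bound on collinearity.

The following procedure runs in polynomial time. It uses a linear working model, but its validity does not depend on that model. Put $\eta=\alpha/\log n$.
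\begin{enumerate}
\item From the pilot half compute the sample means $\tilde\beta_j$ of $X_jY$. Let
\[
\hat S=\{j:|\tilde\beta_j|>C_1L^{1/4}\sqrt{\log d/n}\},\qquad \hat\beta_j=\tilde\beta_jI(j\in\hat S),
\]
where $C_1$ is a sufficiently large absolute constant. If $\hat S$ is empty, report it and stop.
\item On the other half compute the sample variance $\hat\sigma^2$ of $e=Y-\hat\beta^T\vX$, the part $\hat\zeta^2$ of it explained by least squares regression on $\vX_{\hat S}$, and the smallest eigenvalue $\hat\lambda$ of the sample covariance matrix of $\vX_{\hat S}$. All use the divisor $n$.
\item With $\tau=10\sqrt L(1+\|\hat\beta\|)^2/(\eta\sqrt n)$, set
\[
\hat v=\frac1{\hat\lambda}\bigg\{\hat\zeta+\Big(\hat\zeta^2+\frac{r^2\hat\sigma^2+\tau}{1-r^2}\Big)^{1/2}\bigg\}^2 .
\]
By sorting, find $\hat q=\max\{|N|:N\subset\hat S,\ \|\hat\beta_N\|^2\le\hat v\}$.
\item Report $\hat S$ with probability $\min\{1,(\alpha-\eta)|\hat S|/\hat q\}$, and the empty set otherwise.
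\end{enumerate}

\begin{thm}\label{thm:fdr2}
This procedure has $\FDR(P)\le\alpha$ for all $n$, $d$ and $P\in\cP_r$. The same holds if Step 1 is replaced by any other pilot estimator $\hat\beta$, with support $\hat S$.
\end{thm}

\subsection{The signal-to-noise threshold}

We evaluate power at the law $Q$ given by
\[
Y=\beta^T\vX+\sigma\epsilon,\qquad (\vX,\epsilon)\sim N(0,I_{d+1}),
\]
where $\sigma>0$ and $\beta$ has support $S$ with $1\le k=|S|<d$. Assume $L\ge\max\{12,\,3(\|\beta\|^2+\sigma^2)^2\}$, so that $Q\in\cP_r$. Define
\[
v_0=\frac{r^2\sigma^2}{1-r^2},\qquad q(v)=\max\{|N|:N\subset S,\ \|\beta_N\|^2\le v\}.
\]

\begin{thm}\label{thm:many}
In this model the following hold.
\begin{enumerate}
\item ({\bf Necessity}) For every $n$, a procedure with FDR at most $\alpha$ over $\cP_r$ has $Q(R=S)\le\min\{1,\alpha k/q(v_0)\}$. If $\max_j\beta_j^2\le v_0$, all p-values that are valid over $\cP_r$ satisfy $Q(\pi_j\le t)\le t$ for all $j$ and $t$. Every p-value rule applied to them then has $Q(R\ne\emptyset)\le\alpha$.
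\item ({\bf Sufficiency}) Fix $\sigma,r,L$, and let $n,d\to\infty$ with $n\min_{j\in S}\beta_j^2/\log d\to\infty$. For every $\varepsilon>0$, the procedure of Section \ref{sec:proc2} has
\[
Q(R=S)\ge\min\{1,\alpha k/q(v_0+\varepsilon)\}-o(1).
\]
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:snr}
Fix $\sigma,r,L$ and $\mathrm{SNR}=\|\beta\|^2/\sigma^2>0$. Let the nonzero $|\beta_j|$ be equal, $k\to\infty$ and $k\log d=o(n)$. Among procedures with FDR at most $\alpha$ over $\cP_r$, the largest limit of $Q(R=S)$ is
\[
\min\Big\{1,\ \alpha\max\Big(1,\ \frac{1-r^2}{r^2}\,\mathrm{SNR}\Big)\Big\},
\]
and the procedure of Section \ref{sec:proc2} attains it. It equals one if and only if $\mathrm{SNR}\ge r^2/\{\alpha(1-r^2)\}$. For every value of $\mathrm{SNR}$, p-value rules applied to valid p-values have $Q(R\ne\emptyset)\le\alpha$ for all large $n$.
\end{cor}

The coefficients in the corollary may exceed $\sqrt{\log d/n}$ by an arbitrarily slowly diverging factor. Valid tests, in contrast, are powerless against all coefficients up to the constant $\sqrt{v_0}$.

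\appendix
\vspace{.8cm}
\noindent{\huge\bf Appendix}

\section{Auxiliary Results}

Constants denoted by $C$ do not depend on $n$ and may change from line to line.

\begin{lemma}\label{lem:taylor}
If $\phi$ is a function on $[0,1]^D$ with $\|\phi\|_{C^s}\le L$, there are vectors $a_0,\ldots,a_J$ such that
\[
\|a_l\|\le C_02^{l(D/2-s)},\qquad
\Big\|\phi-\sum_{l=0}^J\langle a_l,\Psi_l\rangle\Big\|_\infty\le C_02^sb_n(D).
\]
\end{lemma}
\begin{proof}
The case $D=0$ is trivial. Otherwise let $\phi_l$ equal, on each cube $B$ of side $2^{-l}$, the Taylor polynomial of $\phi$ of degree $s-1$ at $\vz_B$. Put $\phi_{-1}=0$. Then
\[
\|\phi-\phi_J\|_\infty\le LD^s2^{-Js}\le C_02^sb_n(D).
\]
For $l\ge1$, the restriction of $\phi_{l-1}$ to $B$ is a polynomial of degree less than $s$. So the coefficient of $\{2^l(\vz-\vz_B)\}^\nu$ in $\phi_l-\phi_{l-1}$ is $2^{-l|\nu|}\partial^\nu(\phi-\phi_{l-1})(\vz_B)/\nu!$. By Taylor's theorem its absolute value is at most $2^{-l|\nu|}L(D2^{-l})^{s-|\nu|}\le LD^s2^{-ls}$. This bound also holds for $l=0$. There are at most $s^D2^{lD}$ coefficients. Hence $\phi_l-\phi_{l-1}=\langle a_l,\Psi_l\rangle$ with $\|a_l\|\le s^DLD^s2^{l(D/2-s)}$.
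\end{proof}

\begin{lemma}\label{lem:U}
Let $\xi_1,\ldots,\xi_n$ be iid vectors of norm at most one whose coordinates are divided into blocks. Suppose that $\xi_i$ vanishes outside one random block, which is block $B$ with probability $p_B$. Put $\theta=E\xi_1$, $\gamma=(\sum_Bp_B^2)^{1/2}$ and $U=\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle/\{n(n-1)\}$. Then $E|U|\le2\|\theta\|^2+3\gamma/n$, and for $t\ge1$,
\[
P\big(\|\theta\|^2>2U+8t\gamma/n\big)\le1/t .
\]
\end{lemma}
\begin{proof}
We have $EU=\|\theta\|^2$, $E\langle\xi_1,\theta\rangle^2\le\sum_Bp_B\|\theta_B\|^2\le\gamma\|\theta\|^2$ and $E\langle\xi_1,\xi_2\rangle^2\le\gamma^2$. The variance formula for $U$-statistics gives
\[
\{\Var(U)\}^{1/2}\le2\|\theta\|\sqrt{\gamma/n}+2\gamma/n .
\]
The right side is at most $\|\theta\|^2+3\gamma/n$, which proves the first claim. Multiplied by $\sqrt t$ it is at most $\|\theta\|^2/2+4t\gamma/n$, so Chebyshev's inequality proves the second.
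\end{proof}

\begin{lemma}\label{lem:pilot}
For each $\kappa\in(0,1/2)$ there are estimators with $\min\hat f>0$ that satisfy (\ref{eq:pilot}) whenever (C1) and (C2) hold.
\end{lemma}
\begin{proof}
Let $K=\lceil n^{(1-2\kappa)/(4d)}\rceil$. The $K^d$ orthonormal tensor Legendre polynomials on $[0,1]^d$ of degree less than $K$ in each coordinate are bounded by $(2K)^{d/2}$. Let $\tilde f$ and $\tilde g$ be the corresponding orthogonal series estimators of $f$ and $m_nf$. Each empirical coefficient has variance $O(1/n)$. So the stochastic errors have expected supremum norm $O(K^{3d/2}n^{-1/2})=o(n^{-\kappa})$.

The functions $f$ and $m_nf$ are bounded in every $C^t$, and the projection has norm $O(K^{3d/2})$ on bounded functions. By Jackson's theorem, the biases are uniformly smaller than every power of $1/K$. Take $(\hat f,\hat m)=(\tilde f,\tilde g/\tilde f)$ if $\min\tilde f>0$, and $(\hat f,\hat m)=(1,0)$ otherwise.
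\end{proof}

\section{Proofs of Theorems}

In the first two proofs, expectations are conditional on the pilot half. We write $\theta_l=E\{w(\vX)\Psi_l(\vX_A)\}$ and $\gamma_l^2=\sum_BP(\vX_A\in B)^2$, the sum being over the cubes of side $2^{-l}$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:level}}]
Apply Lemma \ref{lem:U} with $t=t_l$ to the vectors $w(\vX_i)\Psi_l(\vX_{iA})$, and also to the vectors of indicators $(I(\vX_{iA}\in B))_B$. Outside an event of probability at most $\sum_l2/t_l\le\eta/2$, we obtain for all $l$
\[
\|\theta_l\|^2\le2U_l+8t_l\gamma_l/n,\qquad \gamma_l^2\le2V_l+8t_l\gamma_l/n .
\]
The second inequality implies $\gamma_l\le\hat\gamma_l$, and then the first implies $\|\theta_l\|\le\hat\theta_l$. Under $H_0^N$, Lemma \ref{lem:taylor} applies to $m$. Since $|w|\le1$,
\[
ET_N=E\{w(\vX)m(\vX_A)\}\le C_02^sb_n(D)+\sum_l\|a_l\|\,\|\theta_l\|\le\hat B_N .
\]
Finally, $EY^2\le2L^2$, so $T_N-ET_N$ exceeds $2L/\sqrt{n\eta}$ with probability at most $\eta/2$.
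\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:group}}]
\textbf{Part 1: Exposed Groups.} An exposed set meets $S$. By (\ref{eq:delta}) and (C3), $\Delta:=\Delta_N(m_n)\ge n^{-\kappa}/2$. Put $u=m_n-\Pi_Nm_n$, $\hat u=\hat m-\Pi_N\hat m$ and $\hat c=\min\hat f/2$. Since $\Pi_N$ is self-adjoint, (\ref{eq:w}) gives
\[
\int wm_n\hat f=\hat c\int zu\ge\hat c\,\big(\|u\|_1-2\|\hat u-u\|_1\big).
\]
By (\ref{eq:pilot}) and $T_N-ET_N=O_p(n^{-1/2})$, it follows that
\[
T_N\ge\{\min f/2-o_p(1)\}\,\Delta .
\]
As $(n\eta_n)^{-1/2}=o(\Delta)$, it remains to show that $\hat B_N=o_p(\Delta)$.

Let $\omega(\vx_A)=E\{w(\vX)|\vX_A=\vx_A\}$. Since $\Pi_N(w\hat f)=0$, we have $\omega=\Pi_N\{w(f-\hat f)\}/\Pi_Nf$. Thus $\|\omega\|_\infty=o_p(\Delta)$. Moreover,
\[
\|\theta_l\|\le\|\omega\|_\infty\gamma_l,\qquad \gamma_l\le C2^{-lD/2},\qquad E\hat\gamma_l\le\sqrt2\,\gamma_l+8t_l/n,
\]
and $1/n\le2^{-lD/2}$ for $l\le J$. The bound on $E|U_l|$ in Lemma \ref{lem:U} now yields
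\[
E\hat\theta_l^2\le C\big(2^{-lD}\|\omega\|_\infty^2+t_l^2\,2^{-lD/2}/n\big).
\]
Consequently
\[
E\hat B_N\le C\Big\{b_n(D)+\|\omega\|_\infty+\frac1{\eta_n\sqrt n}\sum_{l=0}^J(J-l+1)^22^{l(D/4-s)}\Big\}.
\]
If $D>4s$, the sum is at most $C2^{J(D/4-s)}\le C\sqrt n\,b_n(D)$. If $D\le4s$, it is at most $C\log^3n$. Since $\eta_n$ is slow, $\hat B_N=o_p(\Delta)$ in both cases.

\noindent\textbf{Part 2: Hidden Groups.} This is Lemma \ref{lem:hide}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fdr}}]
The set $N(P)$ is admissible, and by Theorem \ref{thm:level} it is rejected with probability at most $\eta$. When it is not rejected, $F(\hat\mu,N(P))\le\hat F$. The conditional expectation of the FDP given the data is then at most $\alpha-\eta$. Otherwise it is at most one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:limit}}]
\textbf{Part 1.} Let $N\in\cH$ and take the laws $P_\Lambda$ of Theorem \ref{thm:group}. Since $N\subset N(P_\Lambda)$ and $0\le\FDP\le1$, every procedure satisfies
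\begin{equation}\label{eq:nec}
E_{Q_n}\FDP(R,N)\le E_\Lambda\FDR(P_\Lambda)+o(1)\le\sup_{P\in\cP}\FDR(P)+o(1).
\end{equation}
This proves (\ref{eq:polytope}). If $|N\cap S|=q$, the left side is at least $Q_n(R=S)\,q/k$, which proves the second claim.

\noindent\textbf{Part 2.} Take $\eta_n<\alpha$ slow. By Theorem \ref{thm:group}, with probability tending to one all admissible sets that are not rejected belong to $\cH$. Given $\mu$ satisfying (\ref{eq:polytope}), run the procedure with $\hat\mu=\mu$. On this event $\hat F\le\alpha$, so a draw from $\mu$ is reported with probability at least $1-\eta_n/\alpha\to1$. The FDR is controlled by Theorem \ref{thm:fdr}.

For the last claim, note that $|\Delta_j(\hat m)-\Delta_j(m_n)|\le2\|\hat m-m_n\|_1$. By (\ref{eq:pilot}) and (C3), $Q_n(\hat S=S)\to1$. Hence $\hat F\le q/k$ with probability tending to one, and $\liminf_nQ_n(R=S)\ge\min(1,\alpha k/q)$. Part 1 gives the reverse inequality.
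\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}}]
Here $\Delta_N(m_n)\asymp\rho_n$ for every $N$ that meets $S$, and $b_n(D)$ increases with $D$.

\noindent\textbf{Part 1.} An admissible $N$ with $|N\cap S|>\alpha k$ has $D\le D_\alpha$. If $\rho_n/b_n(D_\alpha)\to\infty$, all such sets are exposed. Then $\hat S=S$ and $\hat F\le\alpha$ with probability tending to one, and $Q_n(R=S)\to1$. If $\rho_n/b_n(D_\alpha)\to0$, choose $N$ of size $d-D_\alpha$ containing at least $\lfloor\alpha k\rfloor+1$ elements of $S$. It belongs to $\cH$, and part 1 of Theorem \ref{thm:limit} applies.

\noindent\textbf{Part 2.} Suppose $\rho_n/b_n(D_*)\to\infty$ and let $\eta_n$ be slow. Set $\pi_j=\eta_n$ if all admissible sets containing $j$ are rejected, and $\pi_j=1$ otherwise. These p-values are valid by Theorem \ref{thm:level}. Every admissible set that meets $S$ is exposed. So, with probability tending to one, $\pi_j=\eta_n$ on $S$ and $\pi_j=1$ off $S$. For large $n$ the Benjamini--Yekutieli rule then returns $S$.

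Suppose $\rho_n/b_n(D_*)\to0$. Each $j$ lies in a set of size $d-D_*$, and this set is admissible and hidden. Theorem \ref{thm:group} gives $Q_n(\pi_j\le t)\le t+e_n$ for all $j$ and $t$, where $e_n\to0$. Move the lowest $e_n$ of the probability mass of $\pi_j$ to the value one, randomizing at an atom if necessary. The resulting variables are stochastically at least uniform, and they agree with $(\pi_1,\ldots,\pi_d)$ outside an event of probability at most $de_n$. Thus $Q_n(R\ne\emptyset)\le\alpha+de_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fdr2}}]
Condition on the pilot half. Let $N=N(P)$, $\phi=\hat\beta_N^T\vX_N$ and $V=e+\phi=Y-\hat\beta_A^T\vX_A$. Since $E(V|\vX)$ is a function of $\vX_A$, (\ref{eq:maxcor}) gives $\Cov(V,\phi)\le r\{\Var(V)\Var(\phi)\}^{1/2}$. Therefore
\begin{equation}\label{eq:key}
\Var(e)=\Var(V-\phi)\ge(1-r^2)\Var(V).
\end{equation}
For any variable $Z$, the sample variance satisfies
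\[
E\big|\widehat{\Var}(Z)-\Var(Z)\big|\le\{E(Z-EZ)^4/n\}^{1/2}+\Var(Z)/n\le5(EZ^4/n)^{1/2}.
\]
Both $e$ and $V$ have fourth moment at most $L(1+\|\hat\beta\|)^4$. By Markov's inequality and (\ref{eq:key}), with probability at least $1-\eta$,
\[
(1-r^2)\widehat{\Var}(V)\le\hat\sigma^2+\tau .
\]
Let $x^2=\widehat{\Var}(\phi)$, $x\ge0$. As $\phi$ is linear in $\vX_{\hat S}$, its sample covariance with $e$ is at least $-\hat\zeta x$. Hence $\widehat{\Var}(V)\ge\hat\sigma^2-\hat\zeta^2+(x-\hat\zeta)^2$, and on the above event
\[
(x-\hat\zeta)^2\le\hat\zeta^2+\frac{r^2\hat\sigma^2+\tau}{1-r^2}.
\]
Since $x^2\ge\hat\lambda\|\hat\beta_N\|^2$, this gives $\|\hat\beta_N\|^2\le\hat v$, and so $|N\cap\hat S|\le\hat q$. The proof concludes as for Theorem \ref{thm:fdr}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:many} and Corollary \ref{cor:snr}}]
\textbf{Part 1.} Apply Lemma \ref{lem:scramble} to a set $N$ that attains $q(v_0)$, and let $M\to\infty$. As in (\ref{eq:nec}), we get $Q(R=S)\,q(v_0)/k\le\alpha$. If $j\in S$ and $\beta_j^2\le v_0$, the lemma with $N=\{j\}$ gives $Q(\pi_j\le t)\le t$. For $j\notin S$ this holds because $Q\in\cP_r$ satisfies $H_0^j$.

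\noindent\textbf{Part 2.} Since $\|\beta\|$ is bounded, the assumption implies $k\log d=o(n)$. The products $X_jY$ have mean $\beta_j$ and subexponential norm at most an absolute constant times $L^{1/4}$. By Bernstein's inequality and a union bound,
\[
\max_j|\tilde\beta_j-\beta_j|\le C_1L^{1/4}\sqrt{\log d/n}
\]
with probability tending to one. Hence $Q(\hat S=S)\to1$ and $\|\hat\beta-\beta\|\pkonv0$.

As $k/n\to0$, the sample covariance matrix of $(\vX_S,\epsilon)$ tends to the identity in operator norm, in probability. On $\{\hat S=S\}$ we have $e=\sigma\epsilon+(\beta-\hat\beta)_S^T\vX_S$. Thus $\hat\lambda\pkonv1$, $\hat\zeta\pkonv0$ and $\hat\sigma\pkonv\sigma$. Also $\tau\pkonv0$, so $\hat v\pkonv v_0$. Since $\|\beta_N\|\le\|\hat\beta_N\|+\|\hat\beta-\beta\|$ for all $N$, we have $\hat q\le q(v_0+\varepsilon)$ with probability tending to one. This proves part 2.

In the corollary, $\beta_j^2=\|\beta\|^2/k\to0$ for $j\in S$, and $q(v)/k\to\min(1,v/\|\beta\|^2)$ for every $v>0$. The claims follow from the two parts by letting $\varepsilon\downarrow0$.
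\end{proof}

\section{The Two Constructions}

\begin{lemma}\label{lem:hide}
Under (C1)--(C3), every admissible hidden $N$ has laws $P_\Lambda$ with the properties stated in part 2 of Theorem \ref{thm:group}.
\end{lemma}
\begin{proof}
Note that $D\ge1$. Let $m_A=E\{m_n(\vX)|\vX_A\}$ and $g_n=m_n-m_A$. By (C2), $u=m_n-\Pi_Nm_n$ lies in a fixed finite dimensional space, so $\|u\|_{C^s}\le C\Delta_N(m_n)=o(b_n(D))$. We have $g_n=u-E\{u(\vX)|\vX_A\}$, and $f$ is smooth and positive. Thus there are positive numbers $\varepsilon_n\to0$ with
\[
\|g_n\|_{C^s}\le\varepsilon_n^2\,b_n(D).
\]
Put $h=n^{-2/D}$ and $a=\varepsilon_nh^s=\varepsilon_nb_n(D)$, so that $|g_n|/a\le\varepsilon_n$.

Choose a smooth $\psi$ supported in $[-1,1]^D$ with $\sum_{c\in\mathbb Z^D}\psi^2(\vz-c)=1$. Such a function is obtained by dividing a bump that is positive on $(-1,1)^D$ by the square root of its periodized square. With independent symmetric signs $\lambda_c$, let
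\[
\Lambda(\vx_A)=\sum_c\lambda_c\,\psi(\vx_A/h-c).
\]
Then $E\Lambda=0$ and $E\Lambda^2=1$ at every point. Also $|\Lambda|\le C$ and $\|a\Lambda\|_{C^s}\le C\varepsilon_n$.

Let $\chi(\epsilon)=\{\mathrm{sign}(\epsilon)-E\,\mathrm{sign}(\epsilon)\}/E|\epsilon|$. This function is bounded, $E\chi(\epsilon)=0$ and $E\{\epsilon\chi(\epsilon)\}=1$. Writing $\epsilon=\{y-m_n(\vx)\}/\sigma(\vx)$, define $P_\Lambda$ by
\[
\ell_\Lambda=\frac{dP_\Lambda}{dQ_n}
=\Big(1+\frac{\Lambda g_n}{a}\Big)\Big(1+\frac{a\Lambda-g_n}{\sigma}\,\chi(\epsilon)\Big).
\]
Both factors are uniformly $1+O(\varepsilon_n)$. Under $Q_n$, the second has conditional mean one given $\vX$, and the first has conditional mean one given $\vX_A$. So $P_\Lambda$ is a probability law for large $n$, the density of $\vX$ is $f(1+\Lambda g_n/a)$, and that of $\vX_A$ is unchanged. The regression function is
\[
m_n+a\Lambda-g_n=m_A+a\Lambda .
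\]
It depends only on $\vx_A$ and is within $C\varepsilon_n$ of $m_n$ in $C^s$. The conditional variance is at most $(1+C\varepsilon_n)\sigma^2(\vx)$. Since $D\le d_0$ and the inequalities in (C1) and (C2) are strict, $P_\Lambda\in\cP$ for large $n$.

Averaging over the signs gives, at every $(\vx,y)$,
\[
E_\Lambda\ell_\Lambda=1+\frac{\chi(\epsilon)}{\sigma}\,(-g_n+g_nE\Lambda^2)=1 .
\]
Let $\Lambda'$ be an independent copy of $\Lambda$, and put $G=E_{Q_n}\{(\ell_\Lambda-1)(\ell_{\Lambda'}-1)\}$. Then $EG=0$ and $1+G\ge0$. The variable $G$ depends on at most $Ch^{-D}$ independent signs. Changing one sign alters the integrand on a set of probability at most $Ch^D$, so it changes $G$ by at most $C\varepsilon_n^2h^D$. A centered function of independent variables with differences bounded by $c_i$ satisfies $Ee^{tG}\le\exp(t^2\sum c_i^2/8)$ (McDiarmid, 1989). Therefore
\[
E_{Q_n}\Big(\frac{dE_\Lambda P_\Lambda^{2n}}{dQ_n^{2n}}\Big)^2
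=E(1+G)^{2n}\le Ee^{2nG}\le\exp(Cn^2\varepsilon_n^4h^D)=\exp(C\varepsilon_n^4)\to1 .
\]
The chi-square divergence tends to zero, and hence so does the total variation distance.
\end{proof}

\begin{lemma}\label{lem:scramble}
In the setting of Theorem \ref{thm:many}, let $N\subset S$ satisfy $\|\beta_N\|^2\le v_0$. For every integer $M\ge2n$ there are random laws $P_T\in\cP_r$, with $N\subset N(P_T)$, such that $E_TP_T^{2n}$ is within $4n^2/M$ of $Q^{2n}$ in total variation.
\end{lemma}
\begin{proof}
Fix $c\notin S$. Under $Q$, let $W=\beta_N^T\vX_N+\sigma\epsilon$ and $U=\Phi(W/\sqrt{\Var W})$, which is uniform on $(0,1)$. Divide the unit interval into $M$ equal cells. Let $T$ permute the cells uniformly at random and rotate each of them cyclically by an independent uniform amount. Each realization of $T$ is, up to a null set, a bijection that preserves Lebesgue measure. Let $P_T$ be the law obtained from $Q$ on replacing $X_c$ by $\Phi^{-1}(T(U))$.

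Under $P_T$ the variables $X_c$ and $W$ determine each other. Hence $Y=\beta_{S\setminus N}^T\vX_{S\setminus N}+W$ is a function of $\vX_{N^c}$, and $N\subset N(P_T)$. The vector $(\vX_{-c},W)$ is nondegenerate normal, so $\vX$ has an almost everywhere positive density. The law of $Y$ is unchanged. Both $\vX_{-c}$ and $X_c$ are standard normal, so $E(u^T\vX)^4\le3(\|u_{-c}\|+|u_c|)^4\le12$ for unit vectors $u$.

To check (\ref{eq:maxcor}), we may assume by symmetry that $c\in B$. Then $\vX_B$ generates the same $\sigma$-field as $(\vX_{B\setminus\{c\}},W')$, where $W'=\beta_{N\setminus B}^T\vX_{N\setminus B}+\sigma\epsilon$. These variables and $\vX_{B^c}$ are jointly normal, and $\vX_{B\setminus\{c\}}$ is independent of $(W',\vX_{B^c})$. By the result of Kolmogorov and Rozanov quoted after (\ref{eq:maxcor}), the squared maximal correlation is
\[
\frac{\|\beta_{N\setminus B}\|^2}{\|\beta_{N\setminus B}\|^2+\sigma^2}\le\frac{v_0}{v_0+\sigma^2}=r^2 .
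\]
Thus $P_T\in\cP_r$.

The sample of $(\vX_{-c},Y)$ has the same law under $P_T$ and $Q$, and it determines $U_1,\ldots,U_{2n}$. These fall in distinct cells except with probability at most $2n^2/M$. When they do, averaging over $T$ makes $T(U_1),\ldots,T(U_{2n})$ distributed as independent uniform variables conditioned to fall in distinct cells. That law is within $2n^2/M$ of the law of independent uniform variables, which is the conditional law of the $\Phi(X_{ic})$ under $Q$. Adding the two bounds completes the proof.
\end{proof}

\end{document}
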